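\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\CI}{\operatorname{CI}}

\begin{document}

\begin{center}
{\Large\textsc{Conditional validity of the fixed-count bootstrap\\ for autoregressive duration models}}

\medskip Claude. Autonomous unpublished manuscript

\medskip\textsc{Abstract}
\end{center}

{\small When durations are recorded over a fixed time span, their number is random, and the fixed-count bootstrap keeps this number at its observed value. Cavaliere, Rahbek and Vilandt (2026) proved that this bootstrap is valid on average over samples in the first-order autoregressive conditional duration (ACD) model with exponential innovations. We strengthen their theorem in two ways. First, validity holds in strictly stationary ACD$(p,q)$ models with any finite-variance innovation law, without conditions on the tail of the durations or on the limit of the count. This covers the non-exponential, infinite-mean case that they left open. Second, if the innovation law has a density bounded below on some interval, the bootstrap consistently estimates the law of the estimator \emph{given the exact observed count} if and only if the durations have infinite variance. For finite variance we find the conditional limit law and the resulting distortion of conditional coverage.}

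\section{Introduction}

The autoregressive conditional duration (ACD) model of Engle and Russell (1998) describes the waiting times $x_1,x_2,\ldots$ between events such as trades. A data set usually consists of all events in a window $[0,T]$, so the sample size is
\[
n(T)=\max\{n\ge0:S_n\le T\},\qquad S_n=x_1+\cdots+x_n .
\]
This count depends on the same innovations as the likelihood score. Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025, 2026) showed how this affects estimation when the durations have tail index $\kappa$. The estimator has rate $\sqrt T$ for $\kappa>1$, rate $\sqrt{T/\log T}$ for $\kappa=1$, and rate $\sqrt{T^\kappa}$ with a mixed normal limit for $\kappa<1$.

Cavaliere, Rahbek and Vilandt (2026), CRV below, study the \emph{fixed-count} bootstrap, which generates exactly $n(T)$ durations. Their Theorem 4.1 concerns the ACD(1) model with exponential innovations. It shows that the bootstrap is consistent for $\kappa\ge1$, and that for $\kappa<1$ it converges to a random Gaussian component of the mixed normal limit. In both cases confidence intervals have correct unconditional coverage. For non-exponential innovations and $\kappa<1$, CRV conjecture the limit law of the estimator. They leave bootstrap validity under non-exponential innovations open.

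A scheme that freezes the count invites a further question: does it estimate the distribution of the estimator among samples \emph{with that same count}? Joint weak convergence of the estimator and the normalized count cannot answer this, because it does not imply convergence of conditional laws. For $\kappa\ge1$ the normalized count even has a constant limit.

This paper answers both questions for the ACD$(p,q)$ model. Unconditional validity holds under the usual assumptions for quasi-maximum likelihood with a deterministic sample size. Under a mild density condition, validity given $n(T)$ holds exactly when $\E x_i^2=\infty$. In the model of CRV this means $\kappa\le2$, boundary included. The bootstrap is therefore consistent for the conditional law throughout the region $\kappa<1$, where it is inconsistent for the unconditional law of the deterministically normalized estimator. It fails conditionally only for $\kappa>2$.

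The closest work after CRV is Striaukas and Roth (2026), on ACD models with many covariates. They obtain an interval that is conservative by a logarithmic factor without conditions on the count. For exact coverage they assume that the normalized count has a limit independent of the Gaussian limit of the score, and they verify this for durations with regenerative cycles. Our model has no covariates, and we need neither a limit for the count nor regeneration. Conditional inference in non-ergodic likelihood models goes back to Feigin and Reiser (1979), Basawa and Brockwell (1984) and Sweeting (1992). Sweeting derives conditional normality given a statistic assumed to be asymptotically ancillary. Here the innovation law is unknown, and the task is to determine when the exact count can play that role. On the distinction between average and conditional bootstrap validity, see Cavaliere and Georgiev (2020) and Kojevnikov (2026).

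The proofs borrow several ideas. A function on which each coordinate has small influence is nearly uncorrelated with sums of the coordinates, as in Benjamini, Kalai and Schramm (1999). We apply this through the product martingale of McLeish (1974). To handle the exact count, we split the innovation law as in Nummelin (1978) and shift many innovations slightly, as in Chatterjee (2019). The shifts are predictable and grow with the conditional duration, which is how infinite variance enters. The likelihood bounds follow Berkes, Horv\'ath and Kokoszka (2003) and Francq and Zako\"ian (2004).

Section 2 gives the model and the limit theory for the estimator. Section 3 describes the bootstrap, Section 4 contains the main theorem, and Section 5 concludes. All proofs are in the Appendix.

\medskip\noindent\textsc{Notation.} We write $N=n(T)$, and $\P^*$ for probability given the data. The distribution function and characteristic function of $\mathcal N(0,V)$ are $G_V$ and $\chi_V$, and $\Phi=G_1$. Inequalities between vectors are coordinatewise. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line.

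\section{Model and non-bootstrap asymptotics}

For $q\ge1$ and $p\ge0$, let
\begin{equation}\label{model}
x_i=\psi_i\eps_i,\qquad \psi_i=\omega+\sum_{j=1}^q\alpha_jx_{i-j}+\sum_{j=1}^p\beta_j\psi_{i-j}.
\end{equation}
The parameter is $\theta=(\omega,\alpha_1,\ldots,\alpha_q,\beta_1,\ldots,\beta_p)'$. Coefficients refer to the true value $\theta_0$ unless $\theta$ is displayed. Put $\bar\alpha=\sum_j\alpha_j$ and $\bar\beta=\sum_j\beta_j$.

\begin{assumption}\label{A1}
(i) The $\eps_i$ are i.i.d.\ and positive, with law $F$, mean one and variance $\sigma^2\in(0,\infty)$.
(ii) The data follow a strictly stationary, non-anticipative solution of \eqref{model}.
(iii) The set $\Theta\subset(0,\infty)^{1+q+p}$ is compact, $\sum_j\beta_j<1$ on $\Theta$, and $\theta_0$ is an interior point.
(iv) If $p\ge1$, the polynomials $\sum_j\alpha_jz^j$ and $1-\sum_j\beta_jz^j$ have no common root.
\end{assumption}

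The next assumption is used only for statements conditional on $N$. It holds for the exponential, Weibull, gamma, lognormal and Lomax laws.

\begin{assumption}\label{A2}
The law $F$ dominates a positive multiple of Lebesgue measure on some open interval.
\end{assumption}

Let $\tilde\psi_i(\theta)$ follow the recursion in \eqref{model} at $\theta$, from nonnegative initial values that may be random but do not depend on $\theta$ or $T$. Let $\psi_i(\theta)$ be its stationary version. The estimator $\hat\theta_n$ maximizes
\[
\mathcal L_n(\theta)=-\sum_{i=1}^n\Big(\log\tilde\psi_i(\theta)+\frac{x_i}{\tilde\psi_i(\theta)}\Big)
\]
over $\Theta$, and $\mathcal I_n$ is minus the Hessian of $\mathcal L_n$ at $\hat\theta_n$. Define
\[
D_i=\frac{\partial\log\psi_i(\theta_0)}{\partial\theta},\qquad \Omega=\E[D_iD_i'],\qquad \Sigma=\sigma^2\Omega^{-1}.
\]
For a fixed vector $\iota\ne0$, the studentized statistic is
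\[
\tau_N=\iota'(\hat\theta_N-\theta_0)/\hat s_N,\qquad \hat s_N^2=\iota'\mathcal I_N^{-1}\iota .
\]
When $\E x_i^2<\infty$ we have $\bar\alpha+\bar\beta<1$, and we set $\mu=\E x_i$ and
\[
\varsigma=\frac{(1-\bar\beta)\,\sigma(\E\psi_i^2)^{1/2}}{1-\bar\alpha-\bar\beta},\qquad
W_T=\frac{T-\mu N}{\varsigma\sqrt N},\qquad
v=\frac{\sigma\,\Omega^{-1}\E[\psi_iD_i]}{(\E\psi_i^2)^{1/2}},\qquad
\Sigma_\perp=\Sigma-vv'.
\]

\begin{theorem}[Non-bootstrap limit theory]\label{T1}
Let Assumption \ref{A1} hold and let $T\to\infty$. Then $\hat\theta_N\to\theta_0$ a.s., and the following statements hold.
\begin{enumerate}
\item[(i)] There is a deterministic $g(T)\to\infty$ with $\log(N/g(T))=O_p(1)$. Moreover,
\[
\sqrt N(\hat\theta_N-\theta_0)\overset d\to Z\sim\mathcal N(0,\Sigma),\qquad \tau_N\overset d\to\mathcal N(0,\sigma^2).
\]
If, for some deterministic $g$, $N/g(T)$ converges in distribution to a variable $\lambda\in(0,\infty)$, then the convergence is joint and $Z$ is independent of $\lambda$.
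\item[(ii)] If Assumption \ref{A2} also holds and $\E x_i^2=\infty$, then
\[
\sup_z\big|\P(\sqrt N(\hat\theta_N-\theta_0)\le z\mid N)-G_\Sigma(z)\big|\overset p\to0 .
\]
\item[(iii)] If Assumption \ref{A2} also holds and $\E x_i^2<\infty$, then $v\ne0$, $\Sigma_\perp$ is positive definite, $W_T\overset d\to W\sim\mathcal N(0,1)$, and
\[
\sup_z\big|\P(\sqrt N(\hat\theta_N-\theta_0)\le z\mid N)-G_{\Sigma_\perp}(z-vW_T)\big|\overset p\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $\kappa<1$ and $N/T^\kappa\overset d\to\lambda_\kappa$, part (i) gives $T^{\kappa/2}(\hat\theta_N-\theta_0)\overset d\to\lambda_\kappa^{-1/2}Z$. This is the exponential limit multiplied by $\sigma$, as conjectured in Section 4.3 of CRV.
\end{remark}

\begin{remark}
In the ACD$(1,1)$ model, $\E x_i^2=\infty$ if and only if $(\alpha_1+\beta_1)^2+\alpha_1^2\sigma^2\ge1$. In the exponential ACD(1) model the condition is $\alpha_1\ge1/\sqrt2$, that is, $\kappa\le2$.
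\end{remark}

\section{Bootstrap algorithm and implementation}

\subsection{The fixed-count scheme}

Compute the residuals $\hat\eps_i=x_i/\tilde\psi_i(\hat\theta_N)$, divide them by their average, and let $\hat F_N$ be the empirical law of the scaled residuals. Draw $\eps_1^*,\ldots,\eps_N^*$ independently from $\hat F_N$. Generate $x_1^*,\ldots,x_N^*$ from \eqref{model} with parameter $\hat\theta_N$ and the initial values used in $\mathcal L_N$. The bootstrap sample yields $\hat\theta_N^*$, $\mathcal I_N^*$, $\hat s_N^*$ and $\tau_N^*=\iota'(\hat\theta_N^*-\hat\theta_N)/\hat s_N^*$. This is the nonparametric scheme of CRV, written for general orders.

\subsection{Bootstrap confidence intervals}

Let $q^*$ and $q_\tau^*$ be the bootstrap quantile functions of $\iota'(\hat\theta_N^*-\hat\theta_N)$ and $\tau_N^*$. At nominal level $1-\gamma$, the reverse percentile and bootstrap-$t$ intervals for $\iota'\theta_0$ are
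\begin{align*}
\CI^*&=[\,\iota'\hat\theta_N-q^*(1-\gamma/2),\ \iota'\hat\theta_N-q^*(\gamma/2)\,],\\
\CI_\tau^*&=[\,\iota'\hat\theta_N-q_\tau^*(1-\gamma/2)\hat s_N,\ \iota'\hat\theta_N-q_\tau^*(\gamma/2)\hat s_N\,].
\end{align*}

\section{Bootstrap theory}

\subsection{Validity of the fixed-count bootstrap}

We measure the conditional error of the bootstrap by
\[
\Delta_T=\sup_z\big|\P^*(\hat\theta_N^*-\hat\theta_N\le z)-\P(\hat\theta_N-\theta_0\le z\mid N)\big| .
\]
No rate of convergence enters this definition.

\begin{theorem}[Fixed-count bootstrap]\label{T2}
Let Assumption \ref{A1} hold and let $T\to\infty$.
\begin{enumerate}
\item[(i)] Almost surely, the bootstrap laws of $\sqrt N(\hat\theta_N^*-\hat\theta_N)$ and $\tau_N^*$ converge to $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\sigma^2)$. They are therefore strongly consistent for the laws of $\sqrt N(\hat\theta_N-\theta_0)$ and $\tau_N$.
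\item[(ii)] If $N/g(T)\to\lambda\in(0,\infty)$ almost surely, in probability or in distribution, then the bootstrap law of $\sqrt{g(T)}(\hat\theta_N^*-\hat\theta_N)$ converges in the same sense to the possibly random measure $\mathcal N(0,\lambda^{-1}\Sigma)$.
\item[(iii)] If Assumption \ref{A2} also holds, then
\[
\Delta_T\overset p\to0\quad\text{if and only if}\quad \E x_i^2=\infty .
\]
When $\E x_i^2<\infty$, $\Delta_T\overset d\to\sup_z|G_\Sigma(z)-G_{\Sigma_\perp}(z-vW)|>0$.
\end{enumerate}
\end{theorem}

Theorem 4.1 of CRV follows from (i) and (ii) by taking $p=0$, $q=1$, exponential $F$, and the known limits of the count for $g(T)=T$, $T/\log T$ and $T^\kappa$.

The threshold in (iii) has a simple explanation. In a sample of about $m$ durations, the score is asymptotically independent of any bounded function of the sample on which each innovation has influence $o(m^{-1/2})$. With infinite variance, $S_m$ is spread over a range much wider than $\sqrt m$. After smoothing over that range, every event determined by $N$ has influences this small. With finite variance the range is of order $\sqrt m$, and the count reveals one Gaussian linear functional of the innovations.

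\subsection{Validity of bootstrap confidence intervals}

\begin{corollary}\label{C1}
Let $\CI$ be $\CI^*$ or $\CI_\tau^*$. Under Assumption \ref{A1}, $\P(\iota'\theta_0\in\CI)\to1-\gamma$. Suppose that Assumption \ref{A2} also holds. If $\E x_i^2=\infty$, then
\[
\P(\iota'\theta_0\in\CI\mid N)\overset p\to1-\gamma .
\]
If $\E x_i^2<\infty$, then with $r=\iota'v/(\iota'\Sigma\iota)^{1/2}$ and $z_\gamma=\Phi^{-1}(1-\gamma/2)$,
\[
\P(\iota'\theta_0\in\CI\mid N)=\Phi\Big(\frac{z_\gamma-rW_T}{\sqrt{1-r^2}}\Big)-\Phi\Big(\frac{-z_\gamma-rW_T}{\sqrt{1-r^2}}\Big)+o_p(1).
\]
\end{corollary}

If $r\ne0$, the last expression tends to zero as $|W_T|$ grows. The intervals then undercover in samples with unusually many or unusually few events.

\begin{remark}
For $\alpha_1$ in the ACD(1) model, $r$ is always positive. Indeed, $v$ is a positive multiple of the coefficient vector $(k_1,k_2)'$ in the projection of $\psi_i$ on $D_i$. Since $\omega D_{i1}+\alpha_1D_{i2}=1$, this is also the projection on $(1,D_{i2})$. Its slope $k$ is positive, because $\psi_i$ and $D_{i2}$ both increase with $x_{i-1}$. Comparing coefficients gives $k_2=\alpha_1\mu+k(1-\alpha_1\E D_{i2})>0$.
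\end{remark}

\section{Conclusion}

The fixed-count bootstrap gives asymptotically correct coverage in stationary ACD$(p,q)$ models with finite-variance innovations, whatever the tail of the durations. Under Assumption \ref{A2}, it also reproduces the law of the estimator given the observed count precisely when the durations have infinite variance. This region contains all integrated and infinite-mean models, including the values $\alpha_1+\beta_1>1$ that CRV estimate for cryptocurrency funds, provided these are stationary. The results are first-order and hold at a fixed interior parameter. We have not treated the random-count bootstrap or innovations with infinite variance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Basawa, I.V. and Brockwell, P.J. (1984). Asymptotic conditional inference for regular nonergodic models with an application to autoregressive processes. \emph{Ann. Statist.} 12, 161--171.

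Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52, 115--127.

Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica} 88, 2547--2574.

Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F. (2024). Tail behavior of ACD models and consequences for likelihood-based estimation. \emph{J. Econometrics} 238, 105613.

Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F. (2025). A comment on: ``Autoregressive conditional duration: a new model for irregularly spaced transaction data''. \emph{Econometrica} 93, 719--729.

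Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F. (2026). Beyond the mean: limit theory and tests for infinite-mean autoregressive conditional durations. arXiv:2505.06190.

Cavaliere, G., Rahbek, A. and Vilandt, F. (2026). Bootstrapping autoregressive duration models. arXiv:2607.28294.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.

Engle, R.F. and Russell, J.R. (1998). Autoregressive conditional duration: a new model for irregularly spaced transaction data. \emph{Econometrica} 66, 1127--1162.

Feigin, P.D. and Reiser, B. (1979). On asymptotic ancillarity and inference for Yule and regular nonergodic processes. \emph{Biometrika} 66, 279--283.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

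McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.

Striaukas, J. and Roth, J.G. (2026). Inference for sparse autoregressive conditional duration models with possibly infinite mean. arXiv:2612.44858.

Sweeting, T.J. (1992). Asymptotic ancillarity and conditional inference for stochastic processes. \emph{Ann. Statist.} 20, 580--589.
\par}

\appendix
\section*{Appendix: Proofs and Auxiliary Results}

Assumption \ref{A1} holds throughout. With independent random signs, $\pm\sqrt{x_i}$ is a GARCH process whose Gaussian quasi-likelihood is proportional to $\mathcal L_n$. We use the following published facts.

\begin{enumerate}
\item[(F1)] The state $X_i=(x_i,\ldots,x_{i-q+1},\psi_i,\ldots,\psi_{i-p+1})'$ satisfies $X_i=A_iX_{i-1}+B_i$, where the entries of $A_i$ and $B_i$ are affine in $\eps_i$ with nonnegative coefficients. Stationarity is equivalent to a negative top Lyapunov exponent (Bougerol and Picard, 1992). It implies $\E\|A_{k_0}\cdots A_1\|^s<1$ for some $k_0$ and some $s\in(0,1)$ (Berkes et al., 2003, Lemma 2.3 and its proof). Hence $\E\|A_k\cdots A_1\|^s\le C\rho^k$ and $\E\|X_0\|^s<\infty$.
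\item[(F2)] Put $Q_i(\theta)=-\log\psi_i(\theta)-x_i/\psi_i(\theta)$. Then $-\infty\le\E Q_i(\theta)<\E Q_i(\theta_0)<\infty$ for $\theta\in\Theta\setminus\{\theta_0\}$. The matrix $\Omega=-\E\,\partial^2Q_i(\theta_0)$ is finite and positive definite (Francq and Zako\"ian, 2004, proofs of Theorems 2.1 and 2.2).
\item[(F3)] Partial sums of stationary, ergodic, square-integrable martingale differences obey the functional central limit theorem (Billingsley, 1999, Theorem 18.3).
\end{enumerate}
We also write $M_n=\Omega^{-1}\sum_{i=1}^n(\eps_i-1)D_i$. The increments of this martingale have covariance $\Sigma$.

\section{Proof of Theorem \ref{T1}}

For $n>j$, let $x_n^{[j]}$ and $\psi_n^{[j]}$ be generated by \eqref{model} from the zero state at time $j$. They depend only on $\eps_{j+1},\ldots,\eps_n$, decrease in $j$, and are bounded above by $x_n$ and $\psi_n$. By (F1) and subadditivity of $y\mapsto y^s$,
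\begin{equation}\label{forget}
\E\Big(\sum_{n>j+k}(x_n-x_n^{[j]})\Big)^s+\E\Big(\sum_{n>j+k}(\psi_n-\psi_n^{[j]})\Big)^s\le C\rho^k,\qquad k\ge0 .
\end{equation}
Put $S_n^0=x_1^{[0]}+\cdots+x_n^{[0]}$. Restarting at the beginning of each block shows that $S_{kn}$ and $S_{kn}^0$ dominate a sum of $k$ independent copies of $S_n^0$.

A superscript $(i)$ means that $\eps_i$ is replaced by an independent copy. The law of
\[
Y=\sum_{n\ge i}|x_n-x_n^{(i)}|
\]
does not depend on $i$. Below, $m\to\infty$ is an integer and $L=\lceil\log^2m\rceil$, so that $\rho^L$ is smaller than every power of $1/m$. In Lemmas \ref{Ldec}--\ref{Lscale}, $T$ may vary arbitrarily with $m$.

\subsection{The count and the score}

\begin{lemma}\label{Ltight}
Let $g=g(T)=\max\{n\ge0:\P(S_n^0\le T)\ge1/2\}$. Then $g\to\infty$ and $\log(N/g)=O_p(1)$.
\end{lemma}

\begin{proof}
Each $S_n^0$ is finite and $S_n^0\ge\omega\sum_{i\le n}\eps_i\to\infty$. So $g$ is finite and diverges. The block comparison gives $\P(N\ge k(g+1))\le2^{-k}$.

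For the lower bound, let $n=\lfloor g/k\rfloor$ and suppose $\P(S_n^0>T/2)\ge4/k$. By Chebyshev's inequality, at least two of $k$ independent copies of $S_n^0$ exceed $T/2$ with probability at least $5/9$. This contradicts $\P(S_g^0\le T)\ge1/2$. Therefore
\[
\P(N<n)\le\frac4k+\P\Big(\sum_{j\ge1}(x_j-x_j^{[0]})>T/2\Big),
\]
and the last term vanishes by \eqref{forget}.
\end{proof}

\begin{lemma}\label{Ldec}
Let $0\le\ell=o(m)$. Let $\phi$ and $\Gamma$ be $[0,1]$-valued functions, depending on $m$, of the innovations and of auxiliary variables independent of them. Suppose that
\begin{enumerate}
\item[(a)] $\E[(\phi-\Gamma)H]\to0$, uniformly over functions $H$ of $(\eps_i)_{i>\ell}$ with $|H|\le1$;
\item[(b)] $\max_{2\ell<i\le m}\E|\Gamma-\Gamma^{(i)}|=o(m^{-1/2})$.
\end{enumerate}
Then $\E[\phi\,(e^{\ii u'M_m/\sqrt m}-\chi_\Sigma(u))]\to0$ for every $u$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose $k$ and a stationary sequence $\xi_i$ within $L^2$-distance $\delta$ of $(\eps_i-1)u'\Omega^{-1}D_i$, where $\xi_i$ is a bounded centred function of $\eps_i$ times a bounded function of $\eps_{i-1},\ldots,\eps_{i-k}$. Put
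\[
\Xi=m^{-1/2}\sum_{2\ell+k<i\le m}\xi_i .
\]
Martingale differences are orthogonal, so $\|\Xi-u'M_m/\sqrt m\|_2\le\delta+o(1)$. Also, $\sigma_\xi^2=\E\xi_i^2$ tends to $u'\Sigma u$ as $\delta\to0$. Since $\Xi$ is a function of $(\eps_i)_{i>\ell}$, by (a) it suffices to prove $\E[\Gamma(e^{\ii\Xi}-e^{-\sigma_\xi^2/2})]\to0$.

The products $Z_i=\prod_{2\ell+k<j\le i}(1+\ii\xi_j/\sqrt m)$, $i\le m$, are uniformly bounded. The expansion $e^{\ii y}=(1+\ii y)\exp(-y^2/2+O(|y|^3))$ and the ergodic theorem give $e^{\ii\Xi}-e^{-\sigma_\xi^2/2}Z_m\to0$ in $L^1$. Finally, $\E[\Gamma^{(i)}Z_{i-1}\xi_i]=0$, because only the centred factor of $\xi_i$ involves $\eps_i$. Telescoping yields
\[
|\E[\Gamma(Z_m-1)]|=m^{-1/2}\Big|\sum_{2\ell+k<i\le m}\E[(\Gamma-\Gamma^{(i)})Z_{i-1}\xi_i]\Big|,
\]
which tends to zero by (b).
\end{proof}

The next lemma will verify (b) for Lipschitz functions of $N/m$.

\begin{lemma}\label{Linf}
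Uniformly in $T$ and $i\ge1$, $\E\min(|N-N^{(i)}|,m)\le CL\log m$.
\end{lemma}

\begin{proof}
Let $k\ge0$. If $N^{(i)}>N+k$, then $S^{(i)}_{N+1+k}\le T<S_{N+1}$. It follows that $N+1\ge i$ and
\[
\sum_{n=N+2}^{N+1+k}x_n^{[N+1]}\le S^{(i)}_{N+1+k}-S^{(i)}_{N+1}<S_{N+1}-S_{N+1}^{(i)} .
\]
The index $N+1$ is a stopping time. So the left side is distributed as $S_k^0$ and is independent of the right side. The right side is at most
\[
\sum_{n=i}^{i+L}x_n+\sum_{n>i+L}(x_n-x_n^{[i]})\le U+R,\qquad U=\sum_{n=i-L+1}^{i+L}x_n^{[i-L]},
\]
where $\E R^s\le C\rho^L$ by \eqref{forget}, and $U$ is distributed as $S_{2L}^0$.

Let $J=\lfloor k/(2L)\rfloor\ge2$, and let $U_1,\ldots,U_J$ be i.i.d.\ copies of $U$, independent of $(U,R)$. The block comparison gives
\begin{align*}
\P(N^{(i)}>N+k)&\le\P(U_1+\cdots+U_J<U+R)\\
&\le\P\Big(U>\max_{2\le j\le J}U_j\Big)+\P(U_1\le1)+\P(R>1)\le\frac1J+C\rho^L .
\end{align*}
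Here we used exchangeability and $\P(U_1\le1)\le e\,(\E e^{-\omega\eps_1})^{2L}$. By symmetry the same bound holds with $N$ and $N^{(i)}$ interchanged. Sum over $0\le k<m$, using the bound one when $k<4L$.
\end{proof}

\subsection{Smoothing the exact count}

\begin{lemma}\label{Lsmooth}
Let Assumption \ref{A2} hold. Let $\ell=\ell_m$ and $a=a_m\ge1$ satisfy $L\le\ell=o(m)$ and
\begin{equation}\label{spread}
\sum_{j=1}^{\ell}\min(\psi_j/a,1)^2\overset p\to\infty .
\end{equation}
Then there is a random function $f\ge0$, determined by $(\eps_j)_{j\le2\ell}$ and auxiliary variables, such that
\begin{equation}\label{fbounds}
\int f\le1,\qquad \sup f\le1/a,\qquad \int|f(z+h)-f(z)|\,dz\le2|h|/a,
\end{equation}
and the following holds. For $b:\mathbb N\to[0,1]$ vanishing outside $(2\ell,2m]$ and for nonnegative $y=(y_n)_{n>2\ell}$, put
\[
\Gamma(y)=\sum_{k>2\ell}b(k)\int f(z)\,\one\Big\{\sum_{n=2\ell+1}^ky_n\le T-z<\sum_{n=2\ell+1}^{k+1}y_n\Big\}\,dz .
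\]
Then $\phi=b(N)$ and $\Gamma=\Gamma(x^{[\ell]})$ satisfy condition (a) of Lemma \ref{Ldec}, uniformly in $T$ and $b$. Moreover,
\begin{equation}\label{lip}
|\Gamma(y)-\Gamma(\tilde y)|\le\frac3a\sum_n|y_n-\tilde y_n| .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a predictable shift.}
By Assumption \ref{A2}, $F(dy)\ge\pi\varphi(y)\,dy$ for some $\pi\in(0,1)$ and a compactly supported density $\varphi$ with $\sqrt\varphi$ Lipschitz. Using auxiliary uniform variables, attach marks $I_j\in\{0,1\}$ to the innovations. We arrange that the pairs $(\eps_j,I_j)$ are i.i.d., that $\P(I_j=1)=\pi$, and that $\eps_j$ has density $\varphi$ given $I_j=1$.

Let $K=K_m\to\infty$ so slowly that the sum in \eqref{spread} exceeds $K$ with probability tending to one. Define recursively
\[
w_j=\min(\psi_j/a,1)\,\one\Big\{\sum_{1\le k<j}w_k^2<K\Big\},\qquad 1\le j\le\ell .
\]
The $w_j$ are predictable. The sum $\sum w_j^2$ is always at most $K+1$, and it is at least $K$ with probability tending to one. The martingale $\sum w_j^2(I_j-\pi)$ has variance at most $K+1$. Hence the event $\mathcal E=\{\sum w_j^2I_j\ge\pi K/2\}$ has probability tending to one.

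For $0\le t\le t_0=2/(\pi K)$, set
\[
\eps_j(t)=\eps_j+t\,w_jI_j,\qquad 1\le j\le\ell,
\]
and leave all other innovations unchanged. The $w_j$ are those of the unshifted sequence. Write $x_n(t)$, $S_n(t)$ and $N(t)$ for the resulting durations, sums and count.

\emph{Step 2: the shift barely changes the law.}
Fix $t$ and condition on $(\eps_j)_{j\le0}$. The shift can be undone recursively, so $w_j$ is a function of the shifted pairs before time $j$. Let $p_j$ and $\tilde p_j$ be the conditional densities of the $j$th pair under the unshifted and shifted laws, with respect to a common dominating measure. They differ only in that $\varphi$ is translated by $tw_j$. Their affinity $\varrho_j=\int\sqrt{p_j\tilde p_j}$ is therefore at least $1-Ct^2w_j^2$, and on every path
\[
\prod_j\varrho_j\ge1-Ct^2(K+1).
\]
Under the shifted law, $\prod_j(\sqrt{p_j/\tilde p_j}/\varrho_j)$ has mean one. So the affinity of the two joint laws is at least $1-Ct^2(K+1)$, and their total variation distance is $O(K^{-1/2})$.

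From now on let $t$ be uniform on $[0,t_0]$ and independent of everything else. The shift leaves each $H$ in condition (a) unchanged, so
\begin{equation}\label{tv}
|\E[b(N)H]-\E[b(N(t))H]|\le CK^{-1/2}.
\end{equation}

\emph{Step 3: the density $f$.}
Given the innovations and marks, $S_{2\ell}(t)$ is a polynomial in $t$ with nonnegative coefficients, and hence is convex. On $\mathcal E$, its derivative at zero is at least
\[
\sum_j\psi_jw_jI_j\ge a\sum_jw_j^2I_j\ge a/t_0 .
\]
Thus on $\mathcal E$ it has a conditional density $f\le1/a$, which is nonincreasing on an interval and zero elsewhere. This density has total variation at most $2/a$. Set $f=0$ off $\mathcal E$. Then \eqref{fbounds} holds.

\emph{Step 4: removing the effect of the shift after time $2\ell$.}
We have $x_n(t)\ge x_n^{[\ell]}$ for $n>\ell$. By \eqref{forget}, $\ell\ge L$ and Step 2, with probability tending to one,
\[
\sum_{n>2\ell}(x_n(t)-x_n^{[\ell]})\le m^{-2}.
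\]
On this event, replacing $x_n(t)$ by $x_n^{[\ell]}$ for all $n>2\ell$ can change $b(N(t))$ only if
\[
T-S_{2\ell}(t)-\sum_{n=2\ell+1}^kx_n^{[\ell]}\in[0,m^{-2}]\quad\text{for some }2\ell\le k\le2m+1 .
\]
On $\mathcal E$ this has conditional probability at most $(2m+2)m^{-2}$, since $f\le1$. After the replacement, integrating out $t$ on $\mathcal E$ gives $\Gamma(x^{[\ell]})$. Together with \eqref{tv}, this proves (a).

\emph{Step 5: the Lipschitz bound.}
Increase one coordinate $y_j$ by $h>0$. In the definition of $\Gamma$, the interval with $k=j-1$ becomes longer by $h$, which changes $\Gamma$ by at most $h/a$. The disjoint intervals with $k\ge j$ are all translated by $h$, which changes $\Gamma$ by at most $2h/a$ by \eqref{fbounds}. The other intervals are unaffected. Only finitely many coordinates enter $\Gamma$, so \eqref{lip} follows.
\end{proof}

\begin{lemma}\label{Lscale}
If $\E x_i^2=\infty$, there are $\ell$ and $a\ge1$ with $L\le\ell=o(m)$ such that \eqref{spread} holds and $\sqrt m\,\E\min(Y/a,1)\to0$.
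\end{lemma}

\begin{proof}
Note that $\E\psi_i^2=\infty$, because $\E\eps_i^2<\infty$.

\emph{Case $\bar\alpha+\bar\beta<1$.}
Here $\E x_i<\infty$. For $n>i$, the means $\E(x_n-x_n^{[i]})$ solve a homogeneous linear recursion whose nonnegative coefficients sum to $\bar\alpha+\bar\beta$. They therefore decay geometrically. Since $x_n^{[i]}$ is a lower bound for both $x_n$ and $x_n^{(i)}$, we get $\E Y<\infty$.

Fix $K$, and take $a=K\sqrt m$ and $\ell=\lfloor m/K\rfloor$. For each $R$, the ergodic theorem shows that the lower limit of the sum in \eqref{spread} is a.s.\ at least $K^{-3}\E\min(\psi_1,R)^2$. Letting $R\to\infty$ gives \eqref{spread}. By a diagonal argument, \eqref{spread} remains true when $K=K_m\to\infty$ slowly enough. Then $\ell=o(m)$ and $\sqrt m\,\E Y/a=\E Y/K_m\to0$.

\emph{Case $\bar\alpha+\bar\beta\ge1$.}
We first show that, for some $\delta>0$,
\begin{equation}\label{growth}
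\E\min(\psi_1,a)^2\ge ca^{\delta},\qquad a\ge1 .
\end{equation}
Run \eqref{model} from the zero state at time $0$ with innovations $\check\eps_n=\min(\eps_n,K)$. This gives $\check x_n$ and $\check\psi_n$. Define
\[
V_n=\check\psi_n+\sum_{j\ge1}\Big(\sum_{k>j}\alpha_k\Big)\check x_{n-j}+\sum_{j\ge1}\Big(\sum_{k>j}\beta_k\Big)\check\psi_{n-j}.
\]
All coefficients of the model are positive, so $\check\psi_n\le V_n\le C_0\check\psi_n$ with $C_0$ independent of $K$. Substituting the recursion gives
\[
V_{n+1}=V_n+\omega+(\bar\alpha\check\eps_n+\bar\beta-1)\check\psi_n .
\]
Given the innovations before time $n$, the mean of $V_{n+1}$ is at least $\{1-\bar\alpha(1-\E\check\eps_1)\}V_n$. Its variance is at least $\bar\alpha^2\operatorname{Var}(\check\eps_1)V_n^2/C_0^2$. As $K\to\infty$, $\E\check\eps_1\to1$ and $\operatorname{Var}(\check\eps_1)\to\sigma^2>0$. So for a large fixed $K$ we have $\E V_{n+1}^2\ge(1+c)\E V_n^2$, and $\E\check\psi_n^2$ grows geometrically. Also $\check\psi_n\le\min(\psi_n,C_1^n)$ for some $C_1>1$. This proves \eqref{growth}.

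Write $e_k(a)=\E\min(\psi_1/a,1)^k$. H\"older's inequality gives
\[
\E\min(\psi_1,a)\le(\E\psi_1^s)^{1/(2-s)}\big(\E\min(\psi_1,a)^2\big)^{(1-s)/(2-s)} .
\]
Squaring and using \eqref{growth}, we obtain $e_2(a)\ge ca^{\delta'}e_1(a)^2$ with $\delta'=\delta s/(2-s)$.

Take $\ell=\lfloor m/L\rfloor$, and by continuity choose $a$ with $e_1(a)=m^{-1/2}L^{-2}$. Since $\psi_1\ge\omega$, we have $a\ge\omega\sqrt m$. Therefore $e_2(a)\ge cm^{\delta'/2-1}L^{-4}$.

The sum in \eqref{spread} dominates the sum of the i.i.d.\ variables $\min(\psi_j^{[j-L]}/a,1)^2$ over the multiples $j\le\ell$ of $L$. By \eqref{forget}, each has mean at least $e_2(a)-C\rho^L$. The total mean is thus at least $cm^{\delta'/2}L^{-6}\to\infty$. The variance is at most the mean, so \eqref{spread} follows.

Finally, bound the terms of $Y$ with $n\le i+L$ by $x_n+x_n^{(i)}$, and use \eqref{forget} for the others. Jensen's inequality in $\eps_n$ gives $\E\min(x_n/a,1)\le e_1(a)$. Hence
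\[
\E\min(Y/a,1)\le2(L+1)e_1(a)+C\rho^L=O(m^{-1/2}L^{-1}).\qedhere
\]
\end{proof}

\subsection{Proof of parts (i) and (ii)}

Since every $S_n$ is finite, $N\to\infty$ a.s. Lemma \ref{Llik}(a) below, whose proof does not use this section, then gives $\hat\theta_N\to\theta_0$ and $\mathcal I_N/N\to\Omega$ a.s. Let $g$ be any deterministic function with $\log(N/g)=O_p(1)$. Lemma \ref{Ltight} provides one. Doob's inequality gives $M_N/\sqrt N=O_p(1)$, so by Lemma \ref{Llik}(a),
\begin{equation}\label{lin}
\sqrt N(\hat\theta_N-\theta_0)=M_N/\sqrt N+o_p(1).
\end{equation}
We claim that, for functions $b_T:\mathbb N\to[0,1]$,
\begin{equation}\label{key}
\E\big[b_T(N)\big(e^{\ii u'M_N/\sqrt N}-\chi_\Sigma(u)\big)\big]\to0
\end{equation}
in each of two cases:
\begin{enumerate}
\item[(1)] $b_T(n)=h(n/g)$ for a fixed Lipschitz function $h$;
\item[(2)] $b_T$ is arbitrary, Assumption \ref{A2} holds, and $\E x_i^2=\infty$.
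\end{enumerate}

Fix $K>1$ and $\eta\in(0,1/2)$. Choose finitely many Lipschitz functions $h_j\ge0$ whose sum is at most one, and equals one on $[1/K,K]$. Let $h_j$ vanish outside an interval $[z_j,(1+\eta)z_j]\subset[1/(2K),2K]$, and put $m_j=\lfloor z_jg\rfloor$.

Inserting $\sum_jh_j(N/g)$ into \eqref{key} costs at most $2\P(N/g\notin[1/K,K])$. In the $j$th term, replace $M_N/\sqrt N$ by $M_{m_j}/\sqrt{m_j}$. The total cost of these replacements is at most
\[
\E\min\Big(2,\ \|u\|\max\|M_n/\sqrt n-M_k/\sqrt k\|\Big),
\]
where the maximum is over $g/(4K)\le k\le n\le\min\{2Kg,(1+2\eta)k\}$. By (F3), this vanishes when $T\to\infty$ and then $\eta\to0$. It therefore suffices to check the conditions of Lemma \ref{Ldec} for $m=m_j$ and $\phi=b_T(N)h_j(N/g)$.

In case (1), take $\ell=0$ and $\Gamma=\phi$. Then $|\phi-\phi^{(i)}|\le Cm^{-1}\min(|N-N^{(i)}|,m)$, and Lemma \ref{Linf} gives (b).

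In case (2), take $\ell$ and $a$ from Lemma \ref{Lscale} and $\Gamma=\Gamma(x^{[\ell]})$ from Lemma \ref{Lsmooth}. Then (a) holds. For $i>2\ell$, replacing $\eps_i$ leaves $f$ unchanged. It changes $x_n^{[\ell]}$ by at most $|x_n-x_n^{(i)}|$, because both differences follow the same homogeneous recursion and $\psi_i^{[\ell]}\le\psi_i$. By \eqref{lip},
\[
\E|\Gamma-\Gamma^{(i)}|\le3\,\E\min(Y/a,1)=o(m^{-1/2}),
\]
which is (b). This proves \eqref{key}.

Case (1) and \eqref{lin} prove (i): the choice $h=1$ gives normality, and general $h$ gives independence.

In case (2), the arbitrariness of $b_T$ and \eqref{lin} give
\[
\E\Big|\E\big[e^{\ii u'\sqrt N(\hat\theta_N-\theta_0)}\mid N\big]-\chi_\Sigma(u)\Big|\to0 .
\]
Integrate in $u$ against a Gaussian density. Every sequence $T\to\infty$ then has a subsequence along which, almost surely, the conditional characteristic functions converge to $\chi_\Sigma$ at almost every $u$. The continuity theorem and P\'olya's theorem yield (ii). \hfill$\square$

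\subsection{Proof of part (iii)}

\emph{Decomposition.}
Put
\[
\zeta_i=\frac{(\eps_i-1)\psi_i}{\sigma(\E\psi_i^2)^{1/2}},\qquad M_n^\perp=M_n-v\sum_{i\le n}\zeta_i .
\]
The increments of $M^\perp$ have covariance $\Sigma_\perp$ and are uncorrelated with $\zeta_i$. The first entry of $\psi_iD_i$ equals $1/(1-\bar\beta)$, so $v\ne0$.

If $u'\Sigma_\perp u=0$, then $u'\Omega^{-1}\partial\psi_i(\theta_0)/\partial\theta=k\psi_i^2$ a.s.\ for some constant $k$. Given the innovations before time $i-1$, the left side is affine in $\eps_{i-1}$, whereas $\psi_i^2$ has degree two. As $F$ has more than two support points, $k=0$. Then $u=0$ by (F2). So $\Sigma_\perp$ is positive definite.

Sum \eqref{model} over $i\le n$, and use that a stationary square-integrable sequence is $o(\sqrt n)$ a.s. This gives
\begin{equation}\label{sum}
S_n-n\mu=\varsigma\sum_{i\le n}\zeta_i+o(\sqrt n)\quad\text{a.s.}
\end{equation}
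Since $0\le T-S_N<x_{N+1}=o(\sqrt N)$, we get $W_T=N^{-1/2}\sum_{i\le N}\zeta_i+o(1)$ a.s.

Let $m=\lfloor T/\mu\rfloor$, so that $N/m\to1$ a.s. By (F3), $W_T\overset d\to\mathcal N(0,1)$, and hence $N-m=O_p(\sqrt m)$. By \eqref{lin},
\[
\sqrt N(\hat\theta_N-\theta_0)-vW_T=M_N^\perp/\sqrt N+o_p(1).
\]
The variable $W_T$ is a function of $N$. As in the proof of (ii), it therefore remains to show that, for arbitrary $b_T:\mathbb N\to[0,1]$,
\begin{equation}\label{key2}
\E\big[b_T(N)\big(e^{\ii u'M_N^\perp/\sqrt N}-\chi_{\Sigma_\perp}(u)\big)\big]\to0 .
\end{equation}

\emph{Choice of scales.}
Define two functions of $\eps_1,\ldots,\eps_n$:
\[
H_n=n^{-1/2}\,\E[M_n^\perp\mid\eps_1,\ldots,\eps_n],\qquad U_n=n^{-1/2}(S_n^0-n\mu).
\]
The conditioning replaces the predictable factor in the $i$th increment by its projection on $\eps_1,\ldots,\eps_{i-1}$. The $L^2$ error of this projection vanishes as $i\to\infty$, so $H_n-M_n^\perp/\sqrt n\to0$ in $L^2$. By (F3), \eqref{forget} and \eqref{sum}, $(H_n,U_n)$ converges to a pair of independent Gaussian variables, the first being $\mathcal N(0,\Sigma_\perp)$. Weak convergence is uniform over bounded Lipschitz classes. Consequently
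\[
\delta_n=\sup_h\big|\E[h(U_n)(e^{\ii u'H_n}-\chi_{\Sigma_\perp}(u))]\big|\to0,
\]
where the supremum is over $1$-Lipschitz functions $h:\mathbb R\to[0,1]$.

Choose $\Lambda=\Lambda_m\to\infty$ with $\Lambda\le m^{1/4}$ and $\Lambda\sup_{n\ge m/2}\delta_n\to0$. Set
\[
a=\sqrt m/\Lambda,\qquad \ell=\lceil m/\Lambda\rceil,\qquad k=m-\ell,\qquad n=k-2\ell .
\]
For large $m$, the sum in \eqref{spread} is at least $\ell\omega^2/a^2\ge\omega^2\Lambda$, so Lemma \ref{Lsmooth} applies. Since $\ell\ge m^{3/4}$, we have $\P(k<N\le2m)\to1$. We may thus assume that $b_T$ vanishes outside $(k,2m]$.

\emph{Separating the middle block.}
Let $\bar H$ and $\bar U$ be $H_n$ and $U_n$ computed from $\eps_{2\ell+1},\ldots,\eps_k$. By stationarity and (F3), $\bar H-M_N^\perp/\sqrt N\overset p\to0$. In \eqref{key2} we may therefore replace $M_N^\perp/\sqrt N$ by $\bar H$. By Lemma \ref{Lsmooth}, we may then replace $b_T(N)$ by $\Gamma(x^{[\ell]})$.

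Put $y_j=x_j^{[2\ell]}$ for $2\ell<j\le k$, and $y_j=x_j^{[k]}$ for $j>k$. By \eqref{forget}, $\sum_j|y_j-x_j^{[\ell]}|=O_p(1)$. Since $a\to\infty$, \eqref{lip} allows us to replace $\Gamma(x^{[\ell]})$ by $\Gamma(y)$.

Because $b_T$ vanishes up to $k$, $\Gamma(y)$ depends on $y_{2\ell+1},\ldots,y_k$ only through their sum $n\mu+\sqrt n\,\bar U$. By \eqref{fbounds}, it is $(2/a)$-Lipschitz in this sum. Its other arguments, $f$ and $(y_j)_{j>k}$, are independent of $\eps_{2\ell+1},\ldots,\eps_k$. Hence
\[
\E[\Gamma(y)\mid\eps_{2\ell+1},\ldots,\eps_k]=h(\bar U)
\]
for a deterministic $h:\mathbb R\to[0,1]$ with Lipschitz constant at most $2\Lambda$. The left side of \eqref{key2} is therefore bounded in modulus by $2\Lambda\delta_n+o(1)$, which tends to zero. \hfill$\square$

\section{Bootstrap theory}

\subsection{Proof of Theorem \ref{T2}}

Fix a data sequence for which $N\to\infty$ and the conclusions of Lemmas \ref{Llik}(a) and \ref{Lres} hold. Such sequences have probability one. Along any $T_k\to\infty$, the bootstrap is a triangular array as in Lemma \ref{Llik}(b), with $n_k=n(T_k)$, $\theta_k=\hat\theta_{n_k}$ and $F_k=\hat F_{n_k}$. That lemma and Theorem \ref{T1}(i) prove (i).

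By P\'olya's theorem, almost surely,
\[
\sup_z\big|\P^*(\sqrt{g(T)}(\hat\theta_N^*-\hat\theta_N)\le z)-G_\Sigma\big(z\sqrt{N/g(T)}\big)\big|\to0 .
\]
Part (ii) follows by continuous mapping.

Multiplying both estimation errors by $\sqrt N$ leaves $\Delta_T$ unchanged. If $\E x_i^2=\infty$, part (i) and Theorem \ref{T1}(ii) give $\Delta_T\overset p\to0$. Otherwise, part (i) and Theorem \ref{T1}(iii) give
\[
\Delta_T=\sup_z|G_\Sigma(z)-G_{\Sigma_\perp}(z-vW_T)|+o_p(1).
\]
The supremum is a continuous function of $W_T$. It is strictly positive because $\Sigma_\perp\ne\Sigma$. This proves (iii). \hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

By Theorem \ref{T2}(i), $\sqrt Nq^*$ and $q_\tau^*$ converge a.s.\ to the corresponding Gaussian quantiles. Also $N\hat s_N^2\to\iota'\Omega^{-1}\iota$ a.s. By Theorem \ref{T1}(i), the event $\{\iota'\theta_0\in\CI\}$ therefore differs from
\[
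\big\{|\sqrt N\,\iota'(\hat\theta_N-\theta_0)|\le z_\gamma(\iota'\Sigma\iota)^{1/2}\big\}
\]
by an event of vanishing probability. The conditional probabilities of the two events given $N$ then differ by $o_p(1)$. The three claims follow from the three parts of Theorem \ref{T1}. \hfill$\square$

\subsection{Bootstrap likelihood lemmas}

\begin{lemma}\label{Llik}
(a) Almost surely, $\hat\theta_n\to\theta_0$, $\mathcal I_n/n\to\Omega$, and
\[
\sqrt n(\hat\theta_n-\theta_0)=(\mathrm{Id}+o(1))M_n/\sqrt n+o(1).
\]
(b) Let $n_k\to\infty$ and $\theta_k\to\theta_0$. Let $F_k$ be laws on $(0,\infty)$ with mean one that converge to $F$ weakly and in second moment. Generate $n_k$ durations from $(\theta_k,F_k)$, using fixed initial values in both the recursion and the likelihood. Then the estimator $\hat\theta^k$ and observed information $\mathcal I^k$ satisfy
\[
\sqrt{n_k}(\hat\theta^k-\theta_k)\overset d\to\mathcal N(0,\Sigma),\qquad \mathcal I^k/n_k\overset p\to\Omega .
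\]
\end{lemma}

\begin{proof}
We prove (b) first.

\emph{Coupling.}
Take $\eps_{k,i}=F_k^{-1}(U_i)$ and $\eps_i=F^{-1}(U_i)$ with i.i.d.\ uniform $U_i$. Then $\eps_{k,i}\to\eps_i$ in $L^2$. By continuity, the strict inequality in (F1) holds uniformly for large $k$. Stationary solutions $x_{k,i}$ therefore exist, and the bounds in (F1) are uniform in $k$. Their series representations converge term by term, so $\E|x_{k,i}-x_i|^s\to0$.

We repeatedly use the following consequence of the ergodic theorem. Suppose $\eta_{k,i}$ and $\eta_i$ are stationary functions of $(U_j)_{j\le i}$, the $\eta_{k,0}$ are uniformly integrable, and $\eta_{k,0}\overset p\to\eta_0$. Then
\begin{equation}\label{lln}
\frac1{n_k}\sum_{i\le n_k}\eta_{k,i}\to\E\eta_0\quad\text{in }L^1 .
\end{equation}

\emph{Uniform bounds.}
Write $\psi_i(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)x_{i-j}$. On $\Theta$, $c_0$ is smooth and bounded away from zero, and $c_j\le C\rho^j$. For $j\ge1$, $c_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, in coordinates that are bounded away from zero. Hence, for $r=1,2$,
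\[
\|\partial^rc_j(\theta)\|\le Cj^rc_j(\theta),\qquad c_j(\tilde\theta)\le(1+C\|\tilde\theta-\theta\|)^jc_j(\theta).
\]
It follows that $\psi_{k,i}(\cdot)$ and its first two derivatives converge in probability to those of $\psi_i(\cdot)$, uniformly on $\Theta$. Using $y/(1+y)\le y^{s/6}$, we also get, for $\|\tilde\theta-\theta\|\le\delta$,
\begin{equation}\label{ratio}
\frac{\|\partial^r\psi_i(\theta)\|}{\psi_i(\theta)}+\frac{\psi_i(\tilde\theta)}{\psi_i(\theta)}\le C+C\sum_{j\ge1}j^2(1+C\delta)^j(\rho^jx_{i-j})^{s/6}.
\end{equation}
The same inequality holds for the $k$th process. For small $\delta$, its right side is bounded in $L^6$, uniformly in $k$. Now
\[
\partial^2Q_i=\Big(\frac{x_i}{\psi_i(\theta)}-1\Big)\frac{\partial^2\psi_i(\theta)}{\psi_i(\theta)}-\Big(\frac{2x_i}{\psi_i(\theta)}-1\Big)\frac{\partial\psi_i(\theta)\,\partial\psi_i(\theta)'}{\psi_i(\theta)^2},
\]
and the current innovation is independent of the ratios in \eqref{ratio}. So the supremum of $\|\partial^2Q_{k,i}\|$ over a small ball around $\theta_0$ is bounded in $L^2$.

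\emph{Initial values.}
Compare the actual likelihood contributions with the stationary $Q_{k,i}$. By (F1) and the geometric decay of the filter, the differences in the durations have $s$th moments $O(\rho^i)$. So do the differences in the filter and its first two derivatives, uniformly on $\Theta$.

The filters are bounded away from zero. Thus the differences in the contributions and their first two derivatives are bounded by these quantities times polynomials in variables with bounded $s$th moments. By H\"older's inequality, their suprema over $\Theta$ have $s'$th moments $O(\rho^i)$ for some $s'\in(0,1)$. Their sums over all $i$ are therefore $O_p(1)$, and we may work with $Q_{k,i}$.

\emph{Consistency.}
By (F2) and monotone convergence, each $\theta\ne\theta_0$ has a neighbourhood $\mathcal U$ in $\Theta$ and a constant $K$ such that
\[
\E\max\Big(\sup_{\mathcal U}Q_i,\,-K\Big)<\E Q_i(\theta_0).
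\]
The truncated variables are bounded, uniformly in $k$. The variables $Q_{k,i}(\theta_k)=-\log\psi_{k,i}-\eps_{k,i}$ are uniformly integrable. Apply \eqref{lln} to both, and cover the complement of a ball around $\theta_0$ by finitely many sets $\mathcal U$. This gives $\hat\theta^k\overset p\to\theta_0$.

\emph{Hessian and score.}
Apply \eqref{lln} to $\partial^2Q_{k,i}(\theta_0)$ and to
\[
\sup_{\|\theta-\theta_0\|\le\delta}\|\partial^2Q_{k,i}(\theta)-\partial^2Q_{k,i}(\theta_0)\|,
\]
and then let $\delta\to0$. The normalized Hessian converges to $-\Omega$, uniformly on shrinking neighbourhoods of $\theta_0$.

The variables $\partial Q_{k,i}(\theta_k)-(\eps_i-1)D_i$ are martingale differences for the filtration of the $U_i$. Their second moments tend to zero by \eqref{ratio} and the coupling. Hence
\[
n_k^{-1/2}\sum_{i\le n_k}\partial Q_{k,i}(\theta_k)=n_k^{-1/2}\,\Omega M_{n_k}+o_p(1).
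\]
A Taylor expansion of the first-order condition, together with (F3), proves (b).

For (a), use the same steps with $(\theta_k,F_k)=(\theta_0,F)$ and the pointwise ergodic theorem in place of \eqref{lln}. The initial values now affect only the filter. Their total effect is a.s.\ finite, uniformly over initial values in bounded sets, so they may be random.
\end{proof}

\begin{lemma}\label{Lres}
Almost surely, $\hat F_n$ converges to $F$ weakly and in second moment.
\end{lemma}

\begin{proof}
We have $\sup_\Theta|x_i/\tilde\psi_i(\theta)-x_i/\psi_i(\theta)|\le K\rho^ix_i$ for a finite random variable $K$, and this bound is a.s.\ square summable. By Lemma \ref{Llik}(a) and the ergodic theorem, for every small $\delta>0$,
\[
\limsup_n\frac1n\sum_{i\le n}(\hat\eps_i-\eps_i)^2\le\E\eps_1^2\;\E\sup_{\|\theta-\theta_0\|\le\delta}\Big|\frac{\psi_1}{\psi_1(\theta)}-1\Big|^2\quad\text{a.s.}
\]
The right side vanishes as $\delta\to0$, by \eqref{ratio} and dominated convergence. In particular, the average residual tends to one, so the scaled residuals also approximate the $\eps_i$ in mean square. The empirical law of $\eps_1,\ldots,\eps_n$ converges a.s.\ to $F$ weakly and in second moment, and the claim follows.
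\end{proof}

\end{document}
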